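# Treatment Effect Identification with More Heterogeneous Confounders than Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that use multiple responses to remove unobserved confounding require fewer hidden variables than responses. We ask how many hidden variables can be tolerated when they interact with the observed covariates, as in the model $Y=A^TX+B^TZ+\sum_{j=1}^pC_j^TX_jZ+E$ of Jiang and Ning (2022), with $m$ responses, $p$ covariates and $K$ hidden variables. Their estimator requires $K\le m/(p+1)$. Assuming that $Z$ has a linear conditional mean and a constant conditional covariance, we show that for every fixed $p$ the threshold is
$$K=\Big(p+1-\sqrt{p(p+1)/2}\Big)m+\mathcal O(m^{1/3}).$$
Below it, for generic loadings, the treatment effect $A$ is globally identified and can be estimated at the parametric rate. Above it, in the Gaussian model, generically no nonzero linear functional of $A$ is identified. The coefficient of $m$ exceeds one for every $p\ge2$ and is unchanged under heteroscedastic noise. Under arbitrarily correlated noise, at least the coefficient for $p-1$ covariates remains attainable.

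## 1 Introduction

When many responses share the same hidden confounders, their covariance carries information about the confounding. This is the basis of methods that adjust for hidden factors using control outcomes, sparsity or orthogonality (Gagnon-Bartsch and Speed, 2012; Wang et al., 2017; Zhou et al., 2020; Bing et al., 2022), and of the sensitivity analysis of Zheng et al. (2022). All of them need the confounding to occupy a proper subspace of the response space. In ordinary factor analysis, the number of factors that can be identified is governed by the bound of Ledermann (1937); see Bekker and ten Berge (1997). It is always smaller than the number of responses.

Jiang and Ning (2022) allowed the confounding to be heterogeneous, through the model
$$Y=A^TX+B^TZ+\sum_{j=1}^pC_j^TX_jZ+E. \tag{1.1}$$
Here $Y\in\mathbb R^m$ and $X\in\mathbb R^p$ are observed, $Z\in\mathbb R^K$ is hidden, and the noise $E$ is centered and independent of $(X,Z)$. They estimate $A$ after projecting out the row spaces of $B,C_1,\dots,C_p$. Each hidden variable then uses up $p+1$ dimensions, and their theory requires $(p+1)K\le m$. This suggests that heterogeneity reduces the number of confounders that the responses can support.

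We show that the opposite is true, and we determine this number to first order. It is $\kappa_pm$, where
$$\kappa_p=p+1-\sqrt{p(p+1)/2}.$$

| $p$ | 1 | 2 | 3 | 4 | 8 | $p\to\infty$ |
|---|---|---|---|---|---|---|
| Largest $K/m$ allowed by projection | 0.5 | 0.333 | 0.25 | 0.2 | 0.111 | $\sim 1/p$ |
| Threshold $\kappa_p$ | 1 | 1.268 | 1.551 | 1.838 | 3 | $\sim(1-1/\sqrt2)\,p$ |

For $p\ge2$ the identified range includes $K>m$. In that case no linear combination of the responses is free of confounding, even at a fixed generic value of $X$.

Several earlier ideas are related. Identification through heteroscedasticity is well established in econometrics (Rigobon, 2003; Lewbel, 2012), and Schur et al. (2026) exploit hidden variables whose loadings change across environments. The conditional covariance in (1.1) follows the covariance regression model of Hoff and Niu (2012), who discuss identifiability for one factor. Recovering the loadings is a uniqueness problem for sums of squares of bilinear forms. Ottaviani and Teixeira Turatti (2024) study the analogous problem for forms in one group of variables. To our knowledge, neither the threshold nor identification with $K>m$ was previously known for (1.1).

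Section 2 describes the estimator, Section 3 states the threshold, and Section 4 treats more general noise. The proofs are in the appendices.

### 1.1 Notation

Put $d=p+1$, $q=\binom d2$ and $\mu=\sqrt q$, so that $\kappa_p=d-\mu$. Let $r_m=1$ if $\mu$ is an integer ($p=1,8,49,\dots$), and $r_m=m^{1/3}$ otherwise. We write $\mathrm{Sym}_s$ for the symmetric $s\times s$ matrices. The norm of a polynomial is the Euclidean norm of its coefficients. A property is *generic* if it holds outside a proper algebraic subset, and hence outside a Lebesgue null set.

## 2 Debiased Estimator via Gram Matrices

Suppose that $Z=\psi^TX+W$, where $\psi\in\mathbb R^{p\times K}$, $\mathbb E(W|X)=0$, and $\mathrm{Cov}(W|X)$ is constant and nonsingular. A linear change of $Z$ does not affect $A$, so we take $\mathrm{Cov}(W|X)=I_K$. Set $C_0=B$ and $x_0=1$, and define
$$H=(C_0,C_1,\dots,C_p)\in\mathbb R^{K\times dm},\qquad G=H^TH,\qquad G_{ij}=C_i^TC_j.$$
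The conditional mean of $Y$ given $X=x$ is $L_1^Tx+L_2(x)$, where
$$L_1=A+\psi B,\qquad L_2(x)=\sum_{j=1}^px_jC_j^T\psi^Tx. \tag{2.1}$$
With $\Sigma_E=\mathrm{Cov}(E)$, the conditional covariance is
$$\phi(x)=\sum_{i,j=0}^px_ix_jG_{ij}+\Sigma_E. \tag{2.2}$$

When $K\ge m$, the $m\times m$ coefficients of $\phi$ have no low-rank structure. However, the $dm\times dm$ Gram matrix $G$ still has rank at most $K$. If we can find $G$, we know $H$ up to rotation. We can then solve for $\psi$ from $L_2$ and subtract the bias $\psi B$ from $L_1$.

The difficulty is that (2.2) involves only the sums $G_{ij}+G_{ji}$. It is unchanged if we add to $G$ any element of
$$\mathcal N=\{\Omega\in\mathrm{Sym}_{dm}:\ \Omega_{ij}=-\Omega_{ji}\text{ for all }i,j\}.$$
The diagonal blocks of such an $\Omega$ vanish and the others are skew-symmetric, so $\dim\mathcal N=q\binom m2$. If $\Sigma_E$ is known only to lie in a linear space $\mathcal E$, the ambiguity becomes
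$$\mathcal N_{\mathcal E}=\mathcal N\oplus\{\mathrm{diag}(\Delta,0,\dots,0):\Delta\in\mathcal E\}.$$
Algorithm 1 uses the rank constraint to remove this ambiguity. Its first two steps are the regressions of Jiang and Ning (2022).

**Algorithm 1.** The input is i.i.d. data $(Y_i,X_i)_{i=1}^n$, the rank $K$ and the space $\mathcal E$.

1. Regress $Y$ on the linear and quadratic monomials in $X$. This gives $\hat L_1$, $\hat L_2$ and residuals $\hat\epsilon_i$.
2. Regress $\hat\epsilon_i\hat\epsilon_i^T$ on the monomials of degree at most two. This gives $\hat\phi$.
3. Choose $\hat H\in\mathbb R^{K\times dm}$ and a positive semidefinite $\hat\Sigma_E\in\mathcal E$ to minimize the distance between (2.2) and $\hat\phi$.
4. With $H=\hat H$ in (2.1), fit $L_2$ to $\hat L_2$ by least squares in $\psi$. Let $\hat\psi$ be the solution of minimum norm.
5. Return $\hat A=\hat L_1-\hat\psi\hat B$.

## 3 Theoretical Results

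Throughout this section $p$ is fixed and $\mathcal E=\mathbb RI_m$.

**Assumption 1.** $\mathbb E(Z|X)=\psi^TX$ and $\mathrm{Cov}(Z|X)=I_K$.

**Assumption 2.** Let $\bar X$ collect the monomials in $X$ of degree at most two, including $1$. The matrix $\mathbb E(\bar X\bar X^T)$ is finite and positive definite.

The constant conditional covariance is also assumed by Jiang and Ning (2022). The linear conditional mean is not among their stated assumptions, although it holds in their simulations and makes the first regression correctly specified. Some restriction on this mean is unavoidable when $K\ge m$: wherever $\sum_{j=0}^px_jC_j$ has rank $m$, a change in $A^Tx$ can be absorbed into $\mathbb E(Z|X=x)$. Assumption 2 ensures that the distribution of $(X,Y)$ determines $L_1$, $L_2$ and $\phi$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\Sigma_E=\sigma^2I_m$ with $\sigma^2$ unknown. For every $p\ge1$ there is a constant $c_p$ such that the following holds for all $m$.*

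*(i) Let $K\le\kappa_pm-c_pr_m$. For generic $H$ and every $(A,\psi,\Sigma_E)$, any parameter value with at most $K$ hidden variables that produces the same $(L_1,L_2,\phi)$ has the same $A$, $G$ and $\Sigma_E$.*

*(ii) Let $K\ge\kappa_pm+c_pr_m$. For generic $(\psi,H)$ and every $(A,\Sigma_E)$, each $\tilde A$ in a neighborhood of $A$ in $\mathbb R^{p\times m}$ belongs to a parameter value $(\tilde A,\tilde\psi,\tilde H,\Sigma_E)$ with $K$ hidden variables and the same $(L_1,L_2,\phi)$. If $W$ and $E$ are Gaussian and independent of $X$, the two values give the same distribution of $(X,Y)$.*

Thus the model passes from point identification to an identified set of full dimension within a window of $\mathcal O(m^{1/3})$ values of $K$. Part (i) is global, since the competing parameter need not be generic or close to the truth. It places no sparsity or orthogonality condition on $A$. It also identifies $K$ as the smallest number of hidden variables compatible with the distribution.

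**Corollary 1.** *Fix $m$, $K$ and a generic $H$ as in Theorem 1(i), and let $\epsilon=Y-\mathbb E(Y|X)$. If $\mathbb E\|\bar X\|_2^3$ and $\mathbb E(\|\bar X\|_2^2\|\epsilon\|_2^4)$ are finite, then the output of Algorithm 1 satisfies $\|\hat A-A\|_F^2=\mathcal O_P(1/n)$.*

To see where $\kappa_p$ comes from, let $s=dm-K$ and let the rows of $T\in\mathbb R^{s\times dm}$ span $\ker H$. A perturbation $\Omega$ preserves the rank of $G$ to first order exactly when $T\Omega T^T=0$. This leads to the linear map
$$\Phi_T:\mathcal N\to\mathrm{Sym}_s,\qquad \Phi_T(\Omega)=T\Omega T^T.$$
The dimensions $q\binom m2$ and $\binom{s+1}2$ of its domain and codomain agree at $s\approx\mu m$. A dimension count alone does not determine the rank of a structured map. Our main technical result is that here the count is correct to first order.

**Proposition 1.** *For every $d\ge2$ there is a constant $c$ such that, for generic $T\in\mathbb R^{s\times dm}$, the map $\Phi_T$ is injective if $s\ge\mu m+cr_m$ and surjective if $s\le\mu m-cr_m$.*

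Injectivity gives identification. Surjectivity also arises in the algorithm of Johnston et al. (2023), where it certifies that a space of matrices has no rank-one element. In that setting Dastidar et al. (2025) proved it for $s\le p(m-2)/2$ and conjectured that the dimension count is sharp.

The constant $c_p$ produced by our proof is at least exponential in $p$, so Theorem 1 concerns large $m$. For a particular $(p,m,K)$, the hypothesis of Lemma 1 below can be verified by one rank computation. The rate in Corollary 1 is pointwise, and we make no claim about the cost of the nonconvex problem in step 3.

## 4 Extension to Heteroscedastic and Correlated Noise

We now enlarge the space $\mathcal E$, and use the enlarged space in Algorithm 1.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For a suitable constant $c_p$, the conclusions of Theorem 1(i) and Corollary 1 hold in each of the following cases.*

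*(i) $\Sigma_E$ is an unknown diagonal matrix and $K\le\kappa_pm-c_p\sqrt m$.*

*(ii) $\Sigma_E$ is completely unknown, $p\ge2$, and $K\le\kappa_{p-1}m-c_pm^{1/3}$.*

The proof of Theorem 1(ii) keeps $\Sigma_E$ fixed, so it applies in both cases. Hence $\kappa_p$ is also the sharp coefficient under heteroscedastic noise.

In case (ii) the noise correlations may be arbitrarily strong, and for $p\ge3$ the confounders may still outnumber the responses. The reason is that $\Sigma_E$ enters only the constant term of (2.2). We have not determined the sharp coefficient in this case. Our results place it between $\kappa_{p-1}$ and $\kappa_p$.

## A Proof of Theorem 1 and Corollary 1

The proof uses Lemmas 1 and 2, which follow it, and Proposition 1, which is proved in Appendix C.

*Proof of Theorem 1(i).* By Proposition 1, there is a $T$ with $\lceil\mu m+cr_m\rceil$ rows for which $\Phi_T$ is injective. Let $P$ be a matrix with $m$ columns such that $\Delta\mapsto P\Delta P^T$ is injective on $\mathcal E$. For $\mathcal E=\mathbb RI_m$, one nonzero row suffices. Append the rows $(P,0,\dots,0)$ to $T$ and call the result $T^+$.

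The map $\Omega\mapsto T^+\Omega(T^+)^T$ is injective on $\mathcal N_{\mathcal E}$. Indeed, elements of $\mathcal N$ have zero $(0,0)$ block, so the lower right block of the image is $P\Delta P^T$. This determines $\Delta$, and the upper left block then determines the component in $\mathcal N$.

For $c_p$ large enough, $T^+$ has at most $dm-K-1$ rows. Since $\kappa_p\le d/2$, we may also assume $K\le d\lfloor m/2\rfloor$. Thus, for generic $H$, Lemma 1 applies with $\mathcal M=\mathcal N_{\mathcal E}$, and so does Lemma 2.

Consider a competing parameter value, padded with zeros so that it has $K$ hidden variables. By (2.2), $\tilde G-G\in\mathcal N_{\mathcal E}$. Lemma 1(b) gives $\tilde G=G$. Hence $\tilde\Sigma_E=\Sigma_E$, and $\tilde H=OH$ for an orthogonal matrix $O$. Equality of the polynomials $L_2$ and Lemma 2 give $\tilde\psi O=\psi$. Therefore $\tilde\psi\tilde B=\psi B$, and equality of $L_1$ gives $\tilde A=A$. ∎

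*Proof of Theorem 1(ii).* Consider the polynomial map
$$F(\psi,H)=\Big(\psi B,\ L_2,\ \sum_{i,j=0}^px_ix_jG_{ij}\Big).$$
Its components take values in $\mathbb R^{p\times m}$, the $\mathbb R^m$-valued quadratic forms, and the $\mathrm{Sym}_m$-valued polynomials of degree at most two. We find one point at which its differential is surjective.

Let $s=\max\{dm-(K-p),0\}$. For $c_p\ge c+p$, either $s=0$ or Proposition 1 applies. So there is a $T\in\mathbb R^{s\times dm}$ with $\Phi_T$ surjective, and $T$ necessarily has rank $s$. Choose $H_1\in\mathbb R^{(K-p)\times dm}$ whose kernel is the row space of $T$. The matrices $H_1^T\dot H_1+\dot H_1^TH_1$ are exactly the symmetric $\Omega$ with $T\Omega T^T=0$. Together with $\mathcal N$, they therefore span $\mathrm{Sym}_{dm}$.

Take $H=\binom{H_1}{0}$ and $\psi=(0,I_p)$. Varying $H_1$ moves the third component of $F$ in every direction and leaves the first two fixed. Varying the last $p$ rows of $H$ in the direction $(\dot C_0,\dots,\dot C_p)$ has derivative
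$$\Big(\dot C_0,\ \sum_{j=1}^px_j\dot C_j^Tx,\ 0\Big),$$
whose first two components are arbitrary. So the differential is surjective at this point, and hence at a generic point.

At a generic point, the image of $F$ thus contains a neighborhood of $F(\psi,H)$. For $\tilde A$ near $A$, we can choose $(\tilde\psi,\tilde H)$ with $\tilde\psi\tilde B=\psi B+A-\tilde A$ and with the other two components unchanged. This preserves $(L_1,L_2,\phi)$. In the Gaussian case these determine the distribution of $Y$ given $X$. ∎

*Proof of Corollary 1.* Both regressions are correctly specified. The moment conditions give errors of order $\mathcal O_P(n^{-1/2})$ in step 1, and in step 2 when the true residuals are used. Since $\|\hat\epsilon_i-\epsilon_i\|_2\le\mathcal O_P(n^{-1/2})\|\bar X_i\|_2$ simultaneously for all $i$, using fitted residuals changes $\hat\phi$ by $\mathcal O_P(n^{-1/2})$.

The traces of the coefficients of $1,x_1^2,\dots,x_p^2$ in (2.2) sum to $\|H\|_F^2+\mathrm{tr}\,\Sigma_E$. So a minimizer in step 3 exists and is bounded in probability. Its fitted polynomial is within $2\|\hat\phi-\phi\|$ of $\phi$. With $\hat G=\hat H^T\hat H$, this gives
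$$\mathrm{dist}(\hat G-G,\mathcal N_{\mathcal E})=\mathcal O_P(n^{-1/2}).$$
By Lemma 1(b) and compactness, $\hat G\to G$ in probability.

Near $G$, the positive semidefinite matrices of rank at most $K$ form a smooth manifold. By Lemma 1(a), its tangent space at $G$ meets $\mathcal N_{\mathcal E}$ only in zero. Hence $\|\hat G-G\|_F=\mathcal O_P(n^{-1/2})$.

Rotating $\hat H$ does not change $\hat A$, and $\hat H$ can be chosen locally as a smooth function of $\hat G$. By Lemma 2, the least squares problem in step 4 has full rank near the truth. So $\hat A$ is locally a smooth function of $(\hat G,\hat L_1,\hat L_2)$ that equals $A$ at the truth. The claim follows. ∎

The first lemma turns a first-order condition at rank $K+1$ into global uniqueness at rank $K$. It follows the tangent space argument of Connelly (2005). Related criteria appear in Casarotti and Mella (2023) and Ottaviani and Teixeira Turatti (2024).

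**Lemma 1.** *Let $\mathcal M\subset\mathrm{Sym}_N$ be a linear space. Suppose that $\Omega\mapsto T\Omega T^T$ is injective on $\mathcal M$ for some $T$ with at most $N-K-1$ rows. Then a generic $H\in\mathbb R^{K\times N}$ has rank $K$ and satisfies the following for all $\dot H,\tilde H\in\mathbb R^{K\times N}$.*

*(a) If $H^T\dot H+\dot H^TH\in\mathcal M$, then this matrix is zero.*

*(b) If $\tilde H^T\tilde H-H^TH\in\mathcal M$, then this matrix is zero.*

*Proof.* Call a subspace $\Pi\subset\mathbb R^N$ *separating* if no nonzero element of $\mathcal M$ vanishes on $\Pi$ as a quadratic form. The pairs $(H,v)$ for which $\binom{H}{v^T}$ has rank $K+1$ and a separating kernel form a Zariski open set. It is nonempty by hypothesis. So for generic $H$ there is such a $v$. Put $\Pi=\ker H\cap v^\perp$. The matrix in (a) vanishes on $\Pi$, which proves (a).

Let $f(H)=H^TH\bmod\mathcal M$, and let $\mathcal Y$ be the Zariski closure of the image of the complexification of $f$. For generic $H$, the point $f(H)$ is smooth on $\mathcal Y$, and the differential $Df(H)$ maps onto its tangent space. If $f(\tilde H)=f(H)$, then $Df(\tilde H)$ maps into the same tangent space. So its image is contained in that of $Df(H)$.

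Consequently, for each row $u^T$ of $\tilde H$, there are $\Omega\in\mathcal M$ and $\dot H$ such that
$$uv^T+vu^T=\Omega+H^T\dot H+\dot H^TH.$$
Restricting to $\Pi$ gives $\Omega=0$. Restricting to $\ker H$ then gives $(u^Tz)(v^Tz)=0$ for all $z\in\ker H$. Since $v$ does not vanish on $\ker H$, the form $u$ does. Thus $\tilde H^T\tilde H-H^TH$ vanishes on $\Pi$, which proves (b). ∎

**Lemma 2.** *If $K\le(p+1)\lfloor m/2\rfloor$, then the linear map $\psi\mapsto L_2$ is injective for generic $C_1,\dots,C_p$.*

*Proof.* One example suffices. By taking direct sums and deleting hidden variables, we may assume that $m=2$ and $K=p+1$. The domain and codomain then both have dimension $p(p+1)$, so it is enough to prove surjectivity.

Write the covariates as $z_1,\dots,z_p$ and put $z_0=z_{p+1}=0$. Let the $k$th column of $\sum_{j=1}^pz_jC_j^T$ be $w_k=(z_k,z_{k-1})^T$. For $1\le i,j\le p$, the image contains
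$$z_iw_j-z_{j-1}w_{i+1}=(z_iz_j-z_{i+1}z_{j-1},\,0)^T.$$
By telescoping, it contains every $(z_iz_j,0)^T$. Since it contains $z_iw_{j+1}$, it also contains every $(0,z_iz_j)^T$. ∎

## B Proof of Theorem 2

*Proof.* In both cases Lemma 2 applies. By the arguments of Appendix A, it suffices to establish conclusions (a) and (b) of Lemma 1 for $\mathcal M=\mathcal N_{\mathcal E}$.

(i) Let $t=\lceil\sqrt{2m}\rceil$. In $\mathbb R^t$, the $\binom{t+1}2\ge m$ vectors $e_a$ and $e_a+e_b$ with $a<b$ have linearly independent outer products. Use $m$ of them as the columns of $P$. Then $\Delta\mapsto P\Delta P^T$ is injective on diagonal matrices, and the construction of $T^+$ in Appendix A applies with $t$ additional rows.

(ii) Put $H_+=(C_1,\dots,C_p)$. Apply Proposition 1 and Lemma 1 with $p$ blocks in place of $d$. They show that a generic $H_+$ satisfies (a) and (b) for the corresponding space $\mathcal N_+\subset\mathrm{Sym}_{pm}$. We claim that
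$$\dot B^TC_j+C_j^T\dot B=0\ \text{ for }1\le j\le p\quad\Longrightarrow\quad\dot B=0. \tag{B.1}$$
Set $\dot H_+=(\dot B,0,\dots,0)$. The hypothesis says that $H_+^T\dot H_++\dot H_+^TH_+\in\mathcal N_+$, so this matrix is zero by (a). Hence $\dot B^T(C_2,\dots,C_p)=0$. Since $K\le\kappa_{p-1}m\le(p-1)m$, the matrix $(C_2,\dots,C_p)$ generically has rank $K$. This proves (B.1).

Suppose that $\tilde H^T\tilde H-H^TH\in\mathcal N_{\mathcal E}$. By (b) for $H_+$, we may rotate $\tilde H$ so that $\tilde H_+=H_+$. Then (B.1) applies to $\tilde B-B$. This proves (b) for $H$.

Suppose next that $H^T\dot H+\dot H^TH\in\mathcal N_{\mathcal E}$. By (a) for $H_+$, which has full row rank, $\dot H_+=SH_+$ for a skew-symmetric $S$. Replacing $\dot H$ by $\dot H-SH$ does not change $H^T\dot H+\dot H^TH$, so we may assume $\dot H_+=0$. Then (B.1) gives $\dot H=0$. This proves (a) for $H$. ∎

## C Proof of Proposition 1

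The minors of $\Phi_T$ are polynomials in $T$ with integer coefficients. It therefore suffices to find one complex $T$ with the required property, and we work over $\mathbb C$. We number the blocks $1,\dots,d$ and write $T=(T_1,\dots,T_d)$, so that $\Phi_T(\Omega)=\sum_{i,j}T_i\Omega_{ij}T_j^T$.

We build $T$ by repeatedly attaching a small family of matrices. Given $R_1,\dots,R_d\in\mathbb C^{m'\times s'}$, define
$$\partial:(\mathbb C^{s'})^d\to(\mathbb C^{m'})^q,\qquad\partial(y_1,\dots,y_d)=(R_jy_i-R_iy_j)_{i<j}.$$
Put $\nu=s'/m'$ and $\rho=q/\nu$. We call the family *balanced*, with slope $\nu$, if
$$\dim\partial(\mathcal B^d)\ge\rho\dim\mathcal B\quad\text{for every subspace }\mathcal B\subset\mathbb C^{s'}. \tag{C.1}$$
This is a semistability condition in the sense of King (1994). Lemma 3 shows that a balanced family can be attached with little loss. Lemma 4 constructs balanced families with slope close to $\mu$.

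*Proof of Proposition 1.* Fix a balanced family, and let $\Psi$ be the map in Lemma 3.

*Injectivity.* Suppose that $\Phi$ is generically injective for the sizes $(m,s)$, and that $s\ge\rho(m+m')+s'$. We show that it is generically injective for $(m+m',s+s')$. Take generic matrices $\bar T_i=(T_i,T_i')$ of size $s\times(m+m')$, and set
$$\tilde T_i=\begin{pmatrix}T_i&T_i'\\0&R_i^T\end{pmatrix}.$$
Let $\Phi_{\tilde T}(\Omega)=0$. The upper right block of this matrix is $\Psi_{\bar T}$ applied to the last $m'$ columns of the blocks $\Omega_{ij}$. By Lemma 3, these columns vanish. Each $\Omega_{ij}$ is skew-symmetric, so its last $m'$ rows vanish too. Injectivity of $\Phi_T$ now gives $\Omega=0$.

If $\nu\ge\mu$, then $\rho m'\le s'$. Starting from the trivial case $(0,2s')$, induction gives injectivity for $(km',(k+2)s')$ for every $k\ge0$. Injectivity persists when $m$ decreases or $s$ increases. Taking $k=\lceil m/m'\rceil$, we obtain it whenever
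$$s\ge\nu m+3s'. \tag{C.2}$$

*Surjectivity.* Suppose that $\Phi$ is generically surjective for $(m,s)$, and that $s+2s'\le\rho m$. Take generic matrices $\bar T_i=\binom{T_i}{T_i'}$ of size $(s+s')\times m$. For $\Omega$ in the domain of $\Psi_{\bar T}$, set
$$\tilde T_i=\begin{pmatrix}T_i&0\\T_i'&R_i^T\end{pmatrix},\qquad\tilde\Omega_{ij}=\begin{pmatrix}0&\Omega_{ij}\\-\Omega_{ij}^T&0\end{pmatrix}.$$
Then $\tilde\Omega\in\mathcal N$ and $\Phi_{\tilde T}(\tilde\Omega)=Q+Q^T$, where $Q=(0,\Psi_{\bar T}(\Omega))$. By Lemma 3, this produces every symmetric matrix whose upper left $s\times s$ block is zero. Surjectivity of $\Phi_T$ supplies that block. So $\Phi$ is generically surjective for $(m+m',s+s')$.

If $\nu\le\mu$, then $s'\le\rho m'$. Starting from $(2m',0)$, induction gives surjectivity for $((k+2)m',ks')$. Surjectivity persists when $m$ increases or $s$ decreases. Taking $k=\lceil s/s'\rceil$, we obtain it whenever
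$$s\le\nu m-3s'. \tag{C.3}$$

*Choice of slope.* Since $\mu^2=d(d-1)/2$, we have
$$(d+2)(d-\mu)-(2\mu-d+2)^2=(3d-2-4\mu)(\mu+2),\qquad(3d-2)^2-16\mu^2=(d-2)^2.$$
It follows that $\nu=\mu$ satisfies the hypothesis (C.4) of Lemma 4, and that all the inequalities there are strict when $d\ge3$.

If $\mu$ is an integer, take $m_0=1$ and $s_0=\mu$ in Lemma 4. Then (C.2) and (C.3) prove the proposition.

Otherwise $d\ge3$ and $\mu$ is a quadratic irrational. Its continued fraction convergents $s_0/m_0$ lie alternately above and below $\mu$, at distance at most $m_0^{-2}$. The partial quotients are eventually periodic, so successive denominators have bounded ratios. All but finitely many convergents satisfy (C.4). On each side of $\mu$ we can therefore choose an admissible slope with $m^{1/3}\le m_0=\mathcal O(m^{1/3})$. Then $|\nu-\mu|m\le m^{1/3}$ and $s'=2^ds_0=\mathcal O(m^{1/3})$. Again (C.2) and (C.3) prove the proposition. ∎

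The next lemma is a dimension count of the kind used by Schofield (1992).

**Lemma 3.** *Let $R_1,\dots,R_d$ be balanced, and let $T_1,\dots,T_d\in\mathbb C^{s\times m}$. On arrays $(\Omega_{ij})$ of $m\times m'$ matrices with $\Omega_{ij}=-\Omega_{ji}$, define*
$$\Psi_T(\Omega)=\sum_{i,j}T_i\Omega_{ij}R_j\in\mathbb C^{s\times s'}.$$
*For generic $T$, this map is surjective if $s+s'\le\rho m$ and injective if $s\ge\rho m+s'$.*

*Proof.* If $\Psi_T$ is not surjective, there is a nonzero $N\in\mathbb C^{s'\times s}$ with $\mathrm{tr}(N\Psi_T(\Omega))=0$ for all $\Omega$. Equivalently,
$$\partial(NT_1e_a,\dots,NT_de_a)=0\quad\text{for }a=1,\dots,m.$$
Fix $N$ of rank $k\ge1$. By (C.1) applied to its column space, these equations impose at least $m\rho k$ independent linear conditions on $T$. The matrices $N$ of rank $k$ form a variety of dimension $k(s+s'-k)$. If $s+s'\le\rho m$, this is less than $m\rho k$, so the exceptional $T$ lie in a proper subvariety.

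For injectivity, let $M$ be the $dm\times s'$ matrix with row blocks $M_i=\sum_j\Omega_{ij}R_j$, so that $\Psi_T(\Omega)=TM$. Put $\mathcal B=\ker M$ and $k=\mathrm{rank}\,M$. For $y\in\mathcal B^d$,
$$0=\sum_iM_iy_i=\sum_{i<j}\Omega_{ij}(R_jy_i-R_iy_j).$$
Thus each of the $m$ rows of $(\Omega_{ij})_{i<j}$ annihilates $\partial(\mathcal B^d)$. By (C.1), this space has codimension at most $qm'-\rho(s'-k)=\rho k$. In particular, $k=0$ forces $\Omega=0$.

For $k\ge1$, choose first $\mathcal B$ and then the rows. This shows that the arrays with $\mathrm{rank}\,M=k$ form a set of dimension at most $k(s'-k)+m\rho k$. For each of them, $TM=0$ imposes $sk$ independent conditions on $T$. If $s\ge\rho m+s'$, then $sk$ is the larger number, and the exceptional $T$ again lie in a proper subvariety. ∎

**Lemma 4.** *Let $m_0,s_0$ be positive integers such that $\nu=s_0/m_0$ satisfies*
$$\frac d2\le\nu<d-\frac12,\qquad(d+2)\Big(d-\frac q\nu\Big)\ge(2\nu-d+2)^2. \tag{C.4}$$
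*Then there is a balanced family with $m'=2^dm_0$ and $s'=2^ds_0$.*

*Proof.* We place generic matrices on the directed edges of a $d$-dimensional cube. A violation of (C.1) would force an algebraic relation among their entries.

Let $\Gamma=(\mathbb Z/2)^d$, with standard generators $g_1,\dots,g_d$. Write
$$\mathbb C^{s'}=\bigoplus_{\alpha\in\Gamma}\mathcal S_\alpha,\qquad\mathbb C^{m'}=\bigoplus_{\alpha\in\Gamma}\mathcal V_\alpha,\qquad\mathcal S_\alpha=\mathbb C^{s_0},\quad\mathcal V_\alpha=\mathbb C^{m_0}.$$
Let $R_i$ map $\mathcal S_\alpha$ to $\mathcal V_{\alpha+g_i}$ by a matrix $R_{\alpha,i}$. Choose all entries of all the $R_{\alpha,i}$ algebraically independent over $\mathbb Q$.

Put $\lambda=d-\rho$, which is positive by (C.4). For a subspace $\mathcal B$, define
$$\mathcal K(\mathcal B)=\mathcal B^d\cap\ker\partial,\qquad\xi(\mathcal B)=\dim\mathcal K(\mathcal B)-\lambda\dim\mathcal B.$$
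Condition (C.1) says that $\xi\le0$. Suppose instead that $\max\xi>0$.

*Step 1: a canonical maximizer.* This step is the standard Harder–Narasimhan argument. We have
$$\mathcal K(\mathcal B\cap\mathcal B')=\mathcal K(\mathcal B)\cap\mathcal K(\mathcal B'),\qquad\mathcal K(\mathcal B+\mathcal B')\supset\mathcal K(\mathcal B)+\mathcal K(\mathcal B').$$
Hence $\xi(\mathcal B\cap\mathcal B')+\xi(\mathcal B+\mathcal B')\ge\xi(\mathcal B)+\xi(\mathcal B')$. The maximizers are therefore closed under intersection. From now on, $\mathcal B$ denotes the smallest one.

Let a character $\chi$ of $\Gamma$ act on $\mathcal S_\alpha$ by the sign $\chi(\alpha)$. The map $(y_i)_i\mapsto(\chi(g_i)\chi y_i)_i$ is an isomorphism from $\mathcal K(\mathcal B)$ to $\mathcal K(\chi\mathcal B)$. By uniqueness, $\chi\mathcal B=\mathcal B$ for every $\chi$. Thus $\mathcal B=\bigoplus_\alpha\mathcal B_\alpha$ with $\mathcal B_\alpha\subset\mathcal S_\alpha$. Accordingly $\mathcal K(\mathcal B)=\bigoplus_\delta\mathcal K_\delta$, where
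$$\mathcal K_\delta=\Big\{y\in\bigoplus_{i=1}^d\mathcal B_{\delta+g_i}:\ R_{\delta+g_i,j}\,y_i=R_{\delta+g_j,i}\,y_j\text{ for all }i<j\Big\}. \tag{C.5}$$

Write $\pi_iy=y_i$ and $\pi_Iy=(y_i)_{i\in I}$. Replacing $\mathcal B$ by its subspace $\sum_i\pi_i\mathcal K(\mathcal B)$ leaves $\mathcal K(\mathcal B)$ unchanged. Since $\lambda>0$, this subspace must be all of $\mathcal B$. That is,
$$\mathcal B_\alpha=\sum_{i=1}^d\pi_i\mathcal K_{\alpha+g_i}. \tag{C.6}$$

*Step 2: symmetry of dimensions.* Fix $\alpha$ and a pair $i<j$, and put $\delta=\alpha+g_i+g_j$. For $y\in\bigoplus_k\mathcal S_{\delta+g_k}$, let $\iota_{ij}y\in\bigoplus_k\mathcal S_{\alpha+g_k}$ have $y_i$ in position $j$, $-y_j$ in position $i$, and zero elsewhere. For a set $I$ of indices and a set $J$ of pairs, consider
$$b=\dim\mathcal B_\alpha,\qquad\ell=\dim\mathcal K_\alpha,\qquad h(I)=\dim\pi_I\mathcal K_\alpha,$$
$$u(I)=\dim\sum_{i\in I}\pi_i\mathcal K_{\alpha+g_i},\qquad w(J)=\dim\sum_{ij\in J}\iota_{ij}\mathcal K_{\alpha+g_i+g_j}.$$

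A translation of $\Gamma$, or a permutation of the indices $1,\dots,d$, permutes the algebraically independent entries. It therefore extends to a field automorphism of $\mathbb C$. So the relabeled family is also a conjugate of the original family under this automorphism. Conjugation preserves dimensions and carries the smallest maximizer to the smallest maximizer.

It follows that the five quantities do not depend on $\alpha$ and are invariant under permutations of the indices. In particular, we may write $h(t)$ and $u(t)$ with $t=|I|$. Both sequences are concave, since the set functions are submodular. Moreover $h(0)=0$ and $u(1)=h(1)$, and (C.6) gives $u(d)=b$. Since $\xi(\mathcal B)>0$,
$$b>0,\qquad\ell>\lambda b. \tag{C.7}$$

*Step 3: a few components determine an element of $\mathcal K_\delta$.* Let $t_0=\lfloor2\nu-d+2\rfloor$. By (C.4), $2\le t_0\le d$. We claim that $h(t_0)=\ell$.

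In the equations of (C.5), set $t_0$ of the vectors $y_i$ to zero, and let the others range over all of $\mathcal S_{\delta+g_i}$. A set of scalar unknowns that meets $t\le d-t_0$ of the remaining vectors has at most $ts_0$ elements. These unknowns occur in
$$m_0\Big\{t(d-t)+\binom t2\Big\}=tm_0\Big(d-\frac{t+1}2\Big)\ge ts_0$$
scalar equations, where the inequality uses $t\le d-t_0<2(d-\nu)-1$.

By Hall's theorem, the unknowns can be matched to distinct equations in which they occur. Up to sign, the nonzero coefficients of the system are distinct algebraically independent numbers. So the corresponding maximal minor is nonzero, and the system has only the zero solution. This proves the claim. By concavity,
$$h(1)\ge\ell/t_0,\qquad h(2)\ge2\ell/t_0. \tag{C.8}$$

*Step 4: a lower bound on $w$.* We show that
$$w(J)\ge|J|\,b/\rho\quad\text{for every set of pairs }J. \tag{C.9}$$
First let $J=J_*$ be the set of all $q$ pairs. Put
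$$\mathcal W_k=\sum_{i<j\le k}\iota_{ij}\mathcal K_{\alpha+g_i+g_j}.$$
Then $\dim\mathcal W_2=h(2)$. Projection to position $k$ annihilates $\mathcal W_{k-1}$ and maps $\mathcal W_k$ onto $\sum_{i<k}\pi_i\mathcal K_{\alpha+g_k+g_i}$, which has dimension $u(k-1)$. By the concavity of $u$ and (C.8),
$$w(J_*)\ge h(2)+\sum_{t=2}^{d-1}u(t)\ge h(2)+\frac{d-2}2\{h(1)+b\}\ge\frac{(d+2)\ell}{2t_0}+\frac{(d-2)b}2.$$
By (C.4) and (C.7), $(d+2)\ell\ge(2\nu-d+2)^2b\ge t_0(2\nu-d+2)b$. Therefore $w(J_*)\ge\nu b$.

For general $J$ we use the averaging argument behind Shearer's inequality. Order the pairs, and let $a_{ij}$ be the increase in $w$ when the pair $ij$ is added to all earlier pairs. Submodularity gives $w(J)\ge\sum_{ij\in J}a_{ij}$. Now average over the images of $J$ under permutations of the indices, which act transitively on pairs. This gives $w(J)\ge|J|w(J_*)/q\ge|J|b/\rho$, proving (C.9).

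*Step 5: counting transcendence degree.* Start with the field generated over $\mathbb Q$ by the entries of the reduced echelon bases of the spaces $\mathcal B_\alpha$. Its transcendence degree is at most $2^db(s_0-b)$.

We visit the $2^dm_0$ coordinates of $\bigoplus_\alpha\mathcal V_\alpha$ in any order. At the $a$th coordinate of $\mathcal V_\alpha$, we adjoin the $ds_0$ entries of $\tau=(\tau_1,\dots,\tau_d)$, where $\tau_j$ is the $a$th row of $R_{\alpha+g_j,j}$. Every matrix entry is adjoined exactly once.

For each pair $i<j$, this coordinate contributes the scalar equation $\tau(\iota_{ij}y)=0$ to the system (C.5) with $\delta=\alpha+g_i+g_j$. Different pairs have different $\delta$. Let $\mathcal K'_\delta\supset\mathcal K_\delta$ be the subspace of $\bigoplus_k\mathcal B_{\delta+g_k}$ cut out by the equations from earlier coordinates. It is defined over the field constructed before $\tau$ is adjoined. Call the new equation *redundant* if it holds on all of $\mathcal K'_\delta$.

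Let $J$ be the set of pairs whose equations are redundant at this coordinate. Then $\tau$ annihilates $\sum_{ij\in J}\iota_{ij}\mathcal K'_{\alpha+g_i+g_j}$. This space is defined over the earlier field, and by (C.9) it has dimension at least $|J|b/\rho$. Adjoining $\tau$ therefore increases the transcendence degree by at most $ds_0-|J|b/\rho$.

For each $\delta$, the system (C.5) has $qm_0$ equations, and exactly $db-\ell$ of them are not redundant. By (C.7) and $qm_0=\rho s_0$, the total number of redundant equations is
$$2^d(qm_0-db+\ell)>2^d\rho(s_0-b).$$
Since $b>0$, the final field has transcendence degree strictly less than
$$2^db(s_0-b)+2^dm_0ds_0-2^db(s_0-b)=2^dm_0ds_0.$$
But it contains the $2^dm_0ds_0$ algebraically independent entries of the matrices $R_{\alpha,i}$. This contradiction proves (C.1). ∎
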